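# Stable State Space Subspace Identification up to the Unit Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace estimates of an input-output system are most likely to be unstable when the true poles are near the unit circle. The known error bounds for stability-guaranteed estimators do not cover this regime, and the bound for the closed-form S⁵ estimator also requires a VAR(1) input. We give a closed-form, tuning-free estimator that is always stable and minimum phase. Its error is $O_p(T^{-1/2})$ uniformly over compact classes of systems whose poles may approach or lie on the unit circle, with any multiplicity. The input can be any open-loop, persistently exciting sequence of bounded power. The rate is optimal, and enforcing stability changes the least squares estimate by only $O_p(1/T)$. For a fixed stable system with a VARMA input, we also obtain the almost sure rate $\sqrt{\log\log T/T}$.

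## 1 Introduction

Subspace methods identify a state space (SS) model in two stages. A singular value decomposition (SVD) estimates the states, and least squares (LS) then estimates the system matrices. The resulting transition matrix can be unstable even when the true one is stable.

For models driven by noise alone, Tanaka and Katayama [6] enforce stability and minimum phase through Riccati equations, without an error analysis. Jongeneel, Sutter and Kuhn [7] obtain error bounds for a related regulator construction. They observe the state, and their explicit bounds diverge as the poles approach the unit circle.

For models with inputs, stability has been enforced by zero padding [2], regularization [3] and semidefinite programming [4]. One can also search for a nearby stable matrix [5]. The closest work is the S⁵ algorithm of Rong and Solo [1], which is closed-form and tuning-free. Their main theorem [1, Result V] gives, with probability one (w.p.1),

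$$\|\hat A_{S^5}-\Gamma A\Gamma^{-1}\|=O(p\,\gamma_T),\qquad \gamma_T=\sqrt{\log\log T/T}.$$

Here $\Gamma$ is a change of basis and $p\to\infty$ is the past lag. The system is fixed and stable. The input is a first-order vector autoregression (VAR(1)) that shares no pole with the system.

More is known if stability is not required. Consistency and asymptotic normality for fixed stable systems are classical [8, 9], and cointegrated systems are treated in [10]. Finite sample bounds, with logarithmic factors, cover marginally stable systems with no input [11] or a white input [12]. He et al. [13] treat a broad family of subspace methods for stable systems with white Gaussian inputs.

For a fixed stable system, LS is eventually stable, so asymptotics of that kind say little about the cost of stabilization. We therefore let the system vary with $T$ and approach the unit circle at any speed. Sections 2 and 3 give the model and review canonical variate analysis (CVA). We then establish:

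1. in Sections 4 and 5, a closed-form estimator for which both $\hat A$ and $\hat A-\hat K\hat C$ are stable;
2. in Section 6, the main result (Result VI): its error is $O_p(T^{-1/2})$ uniformly up to and on the unit circle, with no input model and no separation of poles;
3. also in Section 6, the almost sure rate $\gamma_T$ in place of $p\gamma_T$, for VARMA inputs of any order;
4. in Section 7, that the uniform rate is optimal, and that S⁵ fails the weighted bound of Result VI.

To our knowledge, Result VI is the first rate-optimal bound for a stability-guaranteed subspace estimator that needs no stability margin.

**Notation.** A prime denotes transposition, $\rho$ the spectral radius, $\|\cdot\|$ the Frobenius norm and $\|\cdot\|_2$ the spectral norm. A data matrix has one column per time. For data matrices, $\langle a,b\rangle=ab'/T$ and $\|a\|_T=\|a\|/\sqrt T$, and remainders in equations between them are measured in $\|\cdot\|_T$. The projector $\Pi_{\mathcal S}$ onto a space of rows acts on the right, and $\Pi^\perp_{\mathcal S}=I-\Pi_{\mathcal S}$. A matrix subscript stands for its row space. Constants $c$ do not depend on $T$ or on the system within the class considered. In an inequality asserted for all rows $\alpha$, the factor $O_p(1)$ does not depend on $\alpha$.

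## 2 State Space Model and Assumptions

We observe $y_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$ for $t=0,\dots,\bar T$, where

$$x_{t+1}=Ax_t+Bu_t+K\epsilon_t,\qquad y_t=Cx_t+\epsilon_t,\qquad x_t\in\mathbb R^n. \tag{2.1}$$

Put $\bar A=A-KC$ and $T=\bar T-p-f+1$, where $p,f$ are the past and future lags. Write $u^+_{t,k}=[u_t',\dots,u_{t+k-1}']'$, and likewise for other signals.

**Assumption A1. System.** The parameter $(A,B,C,K,Q)$ lies in a compact set $\Theta$. Throughout $\Theta$ we have $\rho(A)\le1$, $\rho(\bar A)<1$ and $Q>0$, with $(A,C)$ observable and $(A,[B,K])$ reachable.

Fix $\bar\rho<1$ with $\rho(\bar A)<\bar\rho$ on $\Theta$. Compactness gives $\|\bar A^k\|\le c\bar\rho^k$, and the Schur form gives $\|A^k\|\le c(k+1)^{n-1}$.

**Assumption A2. Noise.** The innovations are adapted to a filtration $\mathcal F_t$, with

$$\mathrm E[\epsilon_t|\mathcal F_{t-1}]=0,\qquad \mathrm E[\epsilon_t\epsilon_t'|\mathcal F_{t-1}]=Q,\qquad \mathrm E\|\epsilon_t\|^4\le c.$$

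The whole input and the initial state are measurable with respect to $\mathcal G=\mathcal F_{-1}$, and $x_0=O_p(1)$.

**Assumption A3. Input.** With $q=p+f+n$,

$$\frac1T\sum_{t=0}^{\bar T}\|u_t\|^2=O_p(1),\qquad \Big\|\Big(\frac1T\sum_{t=0}^{T-n-1}u^+_{t,q}u^{+\prime}_{t,q}\Big)^{-1}\Big\|_2=O_p(1).$$

**Assumption A4. Lags.** The lag $f\ge n$ is fixed, $\bar\rho^{\,p}\le T^{-n-1}$, and $p^{2n+3}/T\to0$.

**Remarks 1.**

(i) The system, the input and the noise law may all change with $T$. A bound that holds along every such sequence is uniform over $\Theta$, and over any family of experiments satisfying A2 and A3 uniformly.

(ii) A3 holds for stable, invertible VARMA inputs with finite fourth moments. It also holds for any bounded deterministic signal plus a nondegenerate iid dither with finite fourth moments.

(iii) The choice $p=\lceil(\log\bar T)^2\rceil$ eventually satisfies A4 for every $\Theta$.

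## 3 Review of the Canonical Variate Analysis Method

Let $z_t$ stack $y_{t-1},\dots,y_{t-p}$ and $u_{t-1},\dots,u_{t-p}$. Let $X,Y,U,E,Z,Y^+,U^+,E^+$ be the data matrices of $x_t,y_t,u_t,\epsilon_t,z_t,y^+_{t,f},u^+_{t,f},\epsilon^+_{t,f}$ over $t=p,\dots,p+T$. A subscript $0$ on a data matrix deletes its last column, and a subscript $1$ deletes its first. Iterating (2.1) gives

$$Y^+=\mathcal OX+\Psi U^++\mathcal TE^+,\qquad X=\mathcal KZ+b,\qquad b_t=\bar A^px_{t-p}. \tag{3.1}$$

Here $\mathcal O$ is the extended observability matrix, and $\mathcal T$ is block triangular with unit diagonal.

CVA [14] forms

$$\Sigma_{ff}=\langle Y^+\Pi^\perp_{U^+},Y^+\rangle,\quad \Sigma_{fp}=\langle Y^+\Pi^\perp_{U^+},Z\rangle,\quad \Sigma_{pp}=\langle Z\Pi^\perp_{U^+},Z\rangle,$$

and $\hat\beta=\Sigma_{fp}\Sigma_{pp}^{-1}$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the singular values of $\Sigma_{ff}^{-1/2}\Sigma_{fp}\Sigma_{pp}^{-1/2}$. Let $\hat\Lambda_n$ hold the first $n$ of them and $\hat U_n$ their left singular vectors. Set

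$$\hat{\mathcal O}^\dagger=\hat\Lambda_n^{-1/2}\hat U_n'\Sigma_{ff}^{-1/2},\qquad \hat X=\hat{\mathcal O}^\dagger\hat\beta Z,\qquad \Gamma=\hat{\mathcal O}^\dagger\mathcal O.$$

The LS step is the one used in [1]. Regressing $\hat X_1$ on $(\hat X_0,U_0)$ gives $(\hat A_*,\hat B)$. Regressing $Y_0$ on $\hat X_0$ gives $\hat C_*$ and a residual $\hat E$. Then $\hat Q=\langle\hat E,\hat E\rangle$ and $\hat K=\langle\hat X_1,\hat E\rangle\hat Q^{-1}$.

For comparison we recall S⁵. For a data matrix $\Xi$, put $S_{ij}=\langle\Xi_i,\Xi_j\rangle$ and

$$\operatorname{cs}(\Xi)=S_{10}S_{00}^{-1/2}S_{11}^{-1/2}. \tag{3.2}$$

S⁵ applies this formula to the input to get $\hat A_u$. It solves $\hat A_*\hat M-\hat M\hat A_u+\hat B=0$ and returns $\hat A_{S^5}=\operatorname{cs}(\hat X-\hat MU)$.

## 4 Stable Estimators by Pole Reflection

Minimum-energy feedback reflects unstable poles into the disc. This is classical [15] and underlies [6, 7]. We use it with radius $r=1-1/T$ and with $\hat K$ as the feedback channel. The new part of this section is the bound in Result II.

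Let $\hat Q>0$, let $\rho(\bar F)\le r$, and put $F=\bar F+\hat K\hat C_*$. If $\rho(F)\le r$, set $\Phi=0$. Otherwise, let the rows of $V$ be a real basis of the left invariant subspace of $F$ for the eigenvalues of modulus greater than $r$. Define $J,\Sigma,\Phi$ by

$$VF=rJV,\qquad J\Sigma J'-\Sigma=V\hat K\hat Q\hat K'V',\qquad \Phi=r\hat Q\hat K'V'(J')^{-1}\Sigma^{-1}V. \tag{4.1}$$

Substitution shows that $\Phi$ does not depend on the choice of basis $V$.

**Result I.** $\Sigma>0$ and $\rho(F-\hat K\Phi)\le r$.

*Proof.* Put $R=V\hat K\hat Q^{1/2}$. Since $\rho(J^{-1})<1$, we have $\Sigma=\sum_{j\ge1}J^{-j}RR'(J')^{-j}$. Suppose a left eigenvector $w$ of $J$ has $wR=0$. Then $wV$ is a left eigenvector of $\bar F$ whose eigenvalue exceeds $r$ in modulus, which is impossible. So $(J,R)$ is reachable and $\Sigma>0$.

By (4.1), $V(F-\hat K\Phi)=r\Sigma(J')^{-1}\Sigma^{-1}V$. Also $\Phi$ vanishes on the $F$-invariant space $\ker V$. Thus each eigenvalue $\lambda$ with $|\lambda|>r$ is replaced by $r^2/\lambda$, and the others are unchanged. ∎

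Reflection can destroy accuracy. Add $T^{-1/2}$ to the bottom left entry of an $n\times n$ Jordan block with eigenvalue $1$. The result has the eigenvalue $1+T^{-1/(2n)}$. Reflection then changes the determinant, and hence the matrix, by at least order $T^{-1/(2n)}$. To exclude this we measure errors with the weight

$$G=\sum_{k=0}^{2T-1}A^k(A')^k\ \ge I.$$

**Result II.** Let $T\ge2n$, $\rho(A)\le1$ and $\rho(\bar F)<r$. Suppose that, for some $\kappa>0$,

$$\|(F-A)G^{1/2}\|\le\frac{\kappa}{\sqrt T},\qquad \|\hat Q^{1/2}\|\sum_{j\ge0}r^{-j}\|\hat Q^{-1/2}\hat C_*\bar F^j\|\le\kappa.$$

Then $\|\Phi A^k\|\le c/T$ for $0\le k<2T$, where $c$ depends only on $n$ and $\kappa$.

*Proof.* Put $\Delta=F-A$, so that $\sum_{k<2T}\|\Delta A^k\|^2\le\kappa^2/T$.

*Step 1: the poles of $F$.* Let $vF=\lambda v$ with $\|v\|=1$, and suppose $|\lambda|^2\ge1+4\kappa^2/T$. From $vA^{k+1}=\lambda vA^k-v\Delta A^k$ and Cauchy–Schwarz,

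$$\|\lambda^{-k}vA^k-v\|\le\sum_{j<k}|\lambda|^{-j-1}\|\Delta A^j\|\le\frac{\kappa}{\sqrt{T(|\lambda|^2-1)}}\le\frac12,\qquad k\le T.$$

Let $N=\lfloor T/n\rfloor$. The coefficients of the characteristic polynomial of $A^N$ have absolute sum at most $2^n$. Cayley–Hamilton therefore gives $\|vA^{nN}\|\le2^n\max_{i<n}\|vA^{iN}\|$, and so $|\lambda|^N\le3\cdot2^n$. In all cases $\rho(F)\le e^{c/T}$.

*Step 2: the gain.* Assume $\rho(F)>r$, and choose $V$ so that $\Sigma=I$. Then $JJ'=I+RR'$. By Step 1, $\mu=(\det J)^2\le e^{c/T}$. Moreover,

$$\|R\|^2\le\mu-1,\qquad \|J\|_2^2\le\mu,\qquad \|J^{-1}\|_2\le1.$$

Iterating $rJV=V\bar F+R\hat Q^{-1/2}\hat C_*$ gives

$$rV=\sum_{j\ge0}r^{-j}J^{-j-1}R\hat Q^{-1/2}\hat C_*\bar F^j.$$

Since $\Phi F^k=\hat Q^{1/2}R'(J')^{-1}(rJ)^k\,rV$, we get $\|\Phi F^k\|\le\kappa(\mu-1)\mu^{k/2}\le c/T$ for $k<2T$.

*Step 3: passing to $A$.* Multiply $A^k=F^k-\sum_{j<k}F^j\Delta A^{k-1-j}$ on the left by $\Phi$. The claim follows from Step 2 and $\sum_{j<2T}\|\Delta A^j\|\le\sqrt2\,\kappa$. ∎

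## 5 Stable and Minimum Phase Subspace Identification

**Algorithm.**

(I) Compute $\hat A_*,\hat B,\hat C_*,\hat K,\hat Q$ as in Section 3.

(II) Put $\bar F=\hat A_*-\hat K\hat C_*$. If $\rho(\bar F)>r$, multiply $\bar F$ by $r/\rho(\bar F)$.

(III) Compute $\Phi$ from (4.1), and return $\hat B,\hat K,\hat Q$ together with

$$\hat C=\hat C_*-\Phi,\qquad \hat A=\bar F+\hat K\hat C.$$

**Remarks 2.**

(i) By Result I, for every data set on which (I) is defined,

$$\rho(\hat A)\le1-1/T,\qquad \rho(\hat A-\hat K\hat C)\le1-1/T. \tag{5.1}$$

(ii) Steps (II) and (III) need two Schur decompositions and one Lyapunov equation. Their cost is $O(n^3)$.

(iii) The LS step and steps (II) and (III) commute with changes of state basis.

## 6 Asymptotic Analysis

By Remark 2(iii) we can analyse the estimates in the *true basis*, obtained by replacing $\hat X$ with $\Gamma^{-1}\hat X$. The main task is to verify the weighted hypothesis of Result II without losing a factor of $p$ or $\log T$. A1–A4 are in force until Section 6.5, and $T$ is large enough that $\bar T<2T$.

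### 6.1 Preliminary Results

Let $\chi(z)=\sum_{i=0}^n\chi_iz^i$ be the characteristic polynomial of $A$, so that $\sum|\chi_i|\le2^n$. With $A_l=\sum_{i>l}\chi_iA^{i-l-1}$, Cayley–Hamilton gives

$$\sum_{i=0}^n\chi_ix_{t+i}=\sum_{l<n}A_l(Bu_{t+l}+K\epsilon_{t+l}). \tag{6.1}$$

Filtering by $\chi$ is a standard device; see [12, 17].

Let $\beta(z)$ be a polynomial with vector coefficients, normed by the Euclidean norm of its coefficients. Then

$$\text{the $j$ highest coefficients of }\beta\text{ have norm at most }j^n\|\chi\beta\|. \tag{6.2}$$

Indeed, if $\delta=(z-\lambda)\beta$ with $|\lambda|\le1$, then $\beta_k=\sum_{i>k}\lambda^{i-k-1}\delta_i$. Each of the $n$ linear factors of $\chi$ thus costs at most a factor $j$.

If $g$ stacks $k$ time shifts of $\epsilon_t$ and $\mathcal S$ is a $\mathcal G$-measurable space of rows, A2 gives

$$\mathrm E[\|g\Pi_{\mathcal S}\|_T^2\mid\mathcal G]=k\operatorname{tr}(Q)\dim(\mathcal S)/T. \tag{6.3}$$

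Write $x_t=x^d_t+s_t$, where $s_t=\sum_{k<t}A^kK\epsilon_{t-1-k}$ and $x^d_t$ is $\mathcal G$-measurable. Put

$$P_N=\sum_{k<N}A^kKQK'(A')^k,\qquad P=P_{2T},\qquad \tilde s_t=(P^{1/2})^\dagger s_t,$$

using the Moore–Penrose inverse. For $t\le2T$ we have $s_t=P^{1/2}\tilde s_t$ and $\mathrm E[\|\tilde s_t\|^2|\mathcal G]\le n$.

**Lemma 1.** There is $\nu=\nu(n)$ with $P_{N'}\le c(N'/N)^\nu P_N$ for $N'\ge N\ge n$. Also $G\le c(I+P)$.

*Proof.* Let $k=\lfloor N/n\rfloor$. By Cayley–Hamilton for $A^k$, each $A^{jk}$ with $j<4n$ is a combination of the $A^{ik}$, $i<n$, with coefficients bounded in terms of $n$. Hence

$$P_{2N}\le\sum_{j<4n}A^{jk}P_k(A')^{jk}\le cP_{nk}\le cP_N.$$

Iterating proves the first claim. For the second, multiply $A^k=\bar A^k+\sum_{j<k}A^jKC\bar A^{k-1-j}$ on the left by a row vector and apply Young's convolution inequality. ∎

The next lemma is the argument of Lai and Wei [16], applied to interleaved subsequences.

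**Lemma 2.** On a finite interval of times $t\ge N$, let $w_t$ be $\mathcal F_{t-N-1}$-measurable and $g_t$ be $\mathcal F_{t-1}$-measurable. Suppose $\mathrm E[g_t|\mathcal F_{t-N-1}]=0$ and $\mathrm E[\|g_t\|^2|\mathcal F_{t-N-1}]\le n$. For $\lambda>0$ put $\zeta=\|(\langle w,w\rangle+\lambda I)^{-1/2}\langle w,g\rangle\|$. Then

$$\mathrm E[\zeta^2|\mathcal G]\le\frac{nN}T\,\mathrm E[\log\det(I+\langle w,w\rangle/\lambda)\mid\mathcal G].$$

*Proof.* Along one residue class of $t$ modulo $N$, accumulate $S=\sum w_tg_t'$ and $W=(\lambda T/N)I+\sum w_tw_t'$. At each step the conditional expected increase of $\operatorname{tr}S'W^{-1}S$ is at most

$$n\,w_t'W_{\rm new}^{-1}w_t\le n\log(\det W_{\rm new}/\det W_{\rm old}).$$

These bounds telescope. To combine the $N$ classes, note that $\operatorname{tr}S'W^{-1}S=\max_M\operatorname{tr}(2M'S-M'WM)$ is subadditive in $(S,W)$, and that $\log\det$ is concave. ∎

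We now show that no input can cancel the excitation supplied by the noise. The use of blocks of length proportional to $T$ is in the spirit of [18].

**Result III.** Let $h_t=a_t+Hs_t$ have fixed dimension, with $a_t$ and $H$ being $\mathcal G$-measurable. Form data matrices over $T$ or $T+1$ consecutive times in $[0,2T]$.

(a) For all rows $\alpha$, $\ \|\alpha a\|_T+\|\alpha HP^{1/2}\|\le O_p(1)\|\alpha h\|_T$.

(b) If $g$ stacks $k$ shifts $\epsilon_{t+j}$ with $j\ge0$, then $\|g\Pi_h\|_T=O_p(\sqrt{k/T})$.

*Proof.* (a) Rows that annihilate $\langle a,a\rangle+HPH'$ make both sides zero. After a $\mathcal G$-measurable linear map, which may lower the dimension, we can assume this matrix is $I$.

Fix a large integer $\ell$, and put $N=\lfloor T/\ell\rfloor$ and $\lambda=\ell^{-\nu-2}$. On the window with its first $N$ times removed, write

$$h_t=w_t+HP_N^{1/2}g_t,\qquad w_t=a_t+HA^Ns_{t-N},\qquad g_t=(P_N^{1/2})^\dagger\sum_{k<N}A^kK\epsilon_{t-1-k}.$$

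We have $\mathrm E[\|w\|_T^2|\mathcal G]\le\dim h$. Lemma 2 and Jensen's inequality give $\mathrm E\zeta^2\le c\ell^{-1}\log\ell$.

Given $\mathcal F_{t-N-1}$, the covariance of $g_t$ is the projector $\Pi$ onto the range of $P_N$. So the matrices $g_tg_t'-\Pi$ are uncorrelated at lags $N$ and beyond. Burkholder's and Minkowski's inequalities give $\mathrm E\|g_t\|^4\le c$. Hence $\mathrm E\|\langle g,g\rangle-\Pi\|^2\le c/\ell$.

With probability at least $1-c\ell^{-1}\log\ell$, we therefore have $\zeta^2\le1/4$, $\langle g,g\rangle\ge\Pi/2$ and, on the full window, $\|\tilde s\|_T^2\le\ell$. On this event let $\|\alpha\|=1$ and $\tau=\|\alpha HP_N^{1/2}\|$. Then

$$\|\alpha h\|_T^2\ge\|\alpha w\|_T^2-2\zeta\tau(\|\alpha w\|_T^2+\lambda)^{1/2}+\tau^2/2\ge\tau^2/4-\lambda.$$

By Lemma 1, $\sigma^2:=\|\alpha HP^{1/2}\|^2\le c\ell^\nu(\|\alpha h\|_T^2+\lambda)$. Also $\|\alpha a\|_T\le\|\alpha h\|_T+\sigma\sqrt\ell$. Thus

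$$1=\|\alpha a\|_T^2+\sigma^2\le c\ell^{\nu+1}\|\alpha h\|_T^2+c/\ell.$$

For large $\ell$ this bounds $\|\alpha h\|_T$ from below, uniformly in $\alpha$ and in large $T$. The exceptional probability tends to zero with $1/\ell$, which proves (a).

(b) We have

$$\|\langle g,\alpha h\rangle\|\le\|g\Pi_a\|_T\|\alpha a\|_T+\|\langle g,\tilde s\rangle\|\,\|\alpha HP^{1/2}\|.$$

Both $\|g\Pi_a\|_T$ and $\|\langle g,\tilde s\rangle\|$ have second moment at most $ck/T$, by (6.3) and martingale orthogonality. Apply (a) to an orthonormal basis of the row space of $h$. ∎

### 6.2 Geometry of the Regressors

Work on the window $t=p,\dots,p+T$. Let $\mathcal Z$ be the row space of $Z$, and $\mathcal W$ that of $Z$ and $U^+$ together. Let $\mathcal U$ be spanned by the rows of $u_{t-p},\dots,u_{t+f-1}$ and by the first and last coordinate vectors. Let $\mathcal V$ be spanned by $\mathcal U$ and the rows of $x_{t-p},\epsilon_{t-p},\dots,\epsilon_{t-1}$.

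Then $\mathcal Z\subset\mathcal W\subset\mathcal V$, and $\mathcal V$ contains the rows of $x_t$ and $x_{t-1}$. The two coordinate vectors will absorb end effects.

**Result IV.**

(a) $\|E^+\Pi_{\mathcal V}\|_T=O_p(\sqrt{p/T})$ and $\|E^+(\Pi_{\mathcal V}-\Pi_{\mathcal Z})\|_T=O_p(T^{-1/2})$.

(b) With probability tending to one, the rows of $Z$ and $U^+$ are linearly independent. For all rows $\beta$, $\ \|\beta\|\le O_p(1)\|\beta U^+\Pi^\perp_{\mathcal Z}\|_T$.

(c) For all rows $\alpha,\beta$, $\ \|\alpha\|+\|\beta\|\le O_p(1)\|\alpha X_0+\beta U_0^+\|_T$.

*Proof.* We split $\mathcal V$ into four nearly orthogonal spaces. Two have bounded dimension, and the other two lie in $\mathcal Z$.

*Step 1: the four spaces.* Let $e_t$ stack $Q^{-1/2}\epsilon_{t-p+j}$, and let $\bar{\mathcal O}$ stack $Q^{-1/2}C\bar A^j$, for $0\le j<p$. Note that $\|\bar{\mathcal O}\|\le c$. By the recursion $x_{t+1}=\bar Ax_t+Bu_t+Ky_t$, an invertible linear map takes $z_t$ to

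$$(e_t+\bar{\mathcal O}x_{t-p},\ u_{t-1},\dots,u_{t-p}). \tag{6.4}$$

Choose an orthogonal matrix with row blocks $R_a,R_b$ such that $R_a$ has $n$ rows and $R_b\bar{\mathcal O}=0$. Put $\tilde u_t=\sum_i\chi_iu_{t-i}$. Define:

- $\mathcal S_1$, spanned by the rows of $\tilde u_{t-k}$ for $1\le k\le p-n$;
- $\mathcal S_2$, the row space of $R_be$;
- $\mathcal S_3$, the row space of $R_ae$;
- $\mathcal S_4$, spanned by $\mathcal U\ominus\mathcal S_1$ and the rows of $x^d\Pi^\perp_{\mathcal S_1}+s$.

In this proof $x^d,s,\tilde s$ denote the data matrices of $x^d_{t-p},s_{t-p},\tilde s_{t-p}$.

The four spaces sum to $\mathcal V$, and $\mathcal S_1,\mathcal S_2\subset\mathcal Z$. Since $\chi$ is monic, $\dim(\mathcal U\ominus\mathcal S_1)\le m(n+f)+2$. Hence $\mathcal S_4$ is the row space of a matrix $h=a+Hs$ as in Result III, with $a\Pi_{\mathcal S_1}=0$.

*Step 2: near orthogonality.* We claim that unit vectors in different $\mathcal S_i$ have inner product $O_p(\omega)$, uniformly, where $\omega=p^{n+1}/\sqrt T\to0$.

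Martingale orthogonality gives $\|\langle e,e\rangle-I\|=O_p(p/\sqrt T)$. By (6.3), $\|e\Pi_{\mathcal S_1}\|_T=O_p(p/\sqrt T)$. By Result III(b), $\|e\Pi_{\mathcal S_4}\|_T=O_p(\sqrt{p/T})$. This settles every pair except $(\mathcal S_1,\mathcal S_4)$.

For that pair, move the filter from the input to the state. For $n\le j<p$,

$$\sum_{t=0}^T\tilde s_t\tilde u_{t+j}'=\sum_{t=0}^{T-n}\Big(\sum_i\chi_i\tilde s_{t+i}\Big)u_{t+j}'+\text{boundary terms}.$$

There are $n(n+1)$ boundary terms, each of the form $\chi_i\tilde s_tu_{t'}'$. By (6.1) with zero input, the inner sum is $\sum_{l<n}(P^{1/2})^\dagger A_lK\epsilon_{t+l}$. Its coefficients are bounded because $P\ge P_n$. So the displayed sum has conditional second moment at most $c\sum_t\|u_t\|^2=O_p(T)$, given $\mathcal G$.

By A3 and (6.2), the inverse Gram matrix of the rows spanning $\mathcal S_1$ has spectral norm $O_p(p^{2n})$. Therefore $\|\tilde s\Pi_{\mathcal S_1}\|_T=O_p(p^{n+1/2}/\sqrt T)$. Since $\alpha h\Pi_{\mathcal S_1}=\alpha HP^{1/2}\tilde s\Pi_{\mathcal S_1}$, Result III(a) proves the claim.

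*Step 3: proof of (a).* The projections of $E^+$ on $\mathcal S_1$ and $\mathcal S_2$ are $O_p(\sqrt{p/T})$. Those on $\mathcal S_3$ and $\mathcal S_4$ are $O_p(T^{-1/2})$. Here we use (6.3) for $\mathcal S_1$, martingale orthogonality for $\mathcal S_2$ and $\mathcal S_3$, and Result III(b) for $\mathcal S_4$.

By Step 2, with probability tending to one, every unit vector $g\in\mathcal V$ is a sum of $g_i\in\mathcal S_i$ with $\|g_i\|_T\le2$. This proves the first bound.

If also $g\perp\mathcal Z$, then $\langle g,g_1\rangle=\langle g,g_2\rangle=0$. Step 2 then forces $\|g_1\|_T+\|g_2\|_T=O_p(\omega)$. So $\|\langle E^+,g\rangle\|=O_p(T^{-1/2}+\omega\sqrt{p/T})$, uniformly in $g$. A4 gives $\omega\sqrt p\to0$, and $E^+$ has a fixed number of rows. The second bound follows.

*Step 4: proof of (b).* By (6.4), a combination of the rows of $Z$ and $U^+$ has the form

$$g_t=\alpha e_t+w_t,\qquad w_t=\alpha\bar{\mathcal O}x_{t-p}+\sum_{k=0}^{p+f-1}\beta_ku_{t-p+k}.$$

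The $f$ highest $\beta_k$ are the coefficients of $U^+$. Since $w\in\mathcal S_1+\mathcal S_4$, Step 2 gives $\|\alpha\|+\|w\|_T\le O_p(1)\|g\|_T$.

By (6.1), $\sum_i\chi_iw_{t+i}$ equals $\sum_k(\chi\beta)_ku_{t-p+k}$ up to a term of size $O_p(1)\|\alpha\|$. A3 then gives $\|\chi\beta\|\le O_p(1)\|g\|_T$. In particular, $g=0$ forces $\alpha=0$ and $\beta=0$. The stated bound is (6.2) with $j=f$.

*Step 5: proof of (c).* Apply the same filter to $\alpha x_t+\sum_{k<f}\beta_ku_{t+k}$. The outcome is a combination of a fixed number of shifts of $\epsilon_t$ and $u_t$, with coefficient polynomials

$$\sum_{l<n}\alpha A_lKz^l,\qquad \sum_{l<n}\alpha A_lBz^l+\chi(z)\beta(z).$$

The Gram matrix of these shifts has an $O_p(1)$ inverse, by A2, A3 and (6.3).

Suppose both polynomials vanish. Comparing degrees gives $\beta=0$. The $A_l$ span the same space as $I,\dots,A^{n-1}$, so reachability gives $\alpha=0$. The map from $(\alpha,\beta)$ to the two polynomials is thus injective. By compactness it is bounded below uniformly on $\Theta$. ∎

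### 6.3 Least Squares Consistency

The next two lemmas are algebraic. In them, $O$, $o$ and boundedness can be read either in probability or w.p.1. Put

$$D=\hat\beta Z-\mathcal OX,\qquad \Omega=\langle Y^+\Pi^\perp_{\mathcal W},Y^+\rangle.$$

**Lemma 3.** Suppose $\|D\|_T=o(1)$, and that $\Omega$, $\Omega^{-1}$ and $\langle X\Pi^\perp_{U^+},X\rangle^{-1}$ are bounded. Then $\Gamma$ is invertible for large $T$, and $\Gamma^{-1}\hat X=X+LD$ with $L$ bounded. Also $\hat\lambda_n^{-1}=O(1)$ and $\hat\lambda_{n+1}=O(\|D\|_T)$.

*Proof.* As is usual in reduced rank regression, we exchange the weight $\Sigma_{ff}$, which may be unbounded, for $\Omega$. We have $\Sigma_{ff}=\hat H+\Omega$, where $\hat H=\hat\beta\Sigma_{pp}\hat\beta'$. The $i$th row $w$ of $\hat{\mathcal O}^\dagger$ satisfies $w\hat H=\hat\lambda_i^2w\Sigma_{ff}$, so

$$w\hat H=\frac{\hat\lambda_i^2}{1-\hat\lambda_i^2}\,w\Omega.$$

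Thus $\hat\lambda_i/(1-\hat\lambda_i^2)^{1/2}$ are the singular values of

$$M=T^{-1/2}\Omega^{-1/2}(\mathcal OX+D)\Pi^\perp_{U^+}.$$

Let $M_0$ be the same matrix with $D=0$. It has rank $n$, its $n$th singular value is bounded below, and $\|M-M_0\|_2=O(\|D\|_T)$. Weyl's inequality gives the claims about $\hat\lambda_n$ and $\hat\lambda_{n+1}$.

Let $\tilde U$ hold the $n$ leading left singular vectors of $M$. Then $\hat{\mathcal O}^\dagger$ has the same row space as $\tilde U'\Omega^{-1/2}$. Also $\|(I-\tilde U\tilde U')M_0\|_2\le2\|M-M_0\|_2$. So the angle between the ranges of $\tilde U$ and $\Omega^{-1/2}\mathcal O$ is $o(1)$, and $\tilde U'\Omega^{-1/2}\mathcal O$ has a bounded inverse. Hence

$$L=\Gamma^{-1}\hat{\mathcal O}^\dagger=(\tilde U'\Omega^{-1/2}\mathcal O)^{-1}\tilde U'\Omega^{-1/2}$$

is bounded. Since $L\mathcal O=I$, we get $\Gamma^{-1}\hat X=L(\mathcal OX+D)=X+LD$. ∎

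From now on estimates are in the true basis unless stated otherwise. Write $\hat X=X+\eta$ and $\phi=[X_0',U_0']'$.

**Lemma 4.** Let $\varrho=\varrho_T\to0$, and suppose that:

- $\|\eta\|_T^2$, $\langle\eta_0,E_0\rangle$, $\langle\eta_1,E_0\rangle$ and $\langle E_0,E_0\rangle-Q$ are $O(\varrho)$;
- $\|g\Pi_\phi\|_T=O(\varrho)$ for $g=\eta_0,\eta_1,E_0$;
- $\langle\phi,\phi\rangle^{-1}$ and $\|U_0\|_T$ are $O(1)$.

Then the errors of $\hat A_*,\hat B,\hat C_*,\hat K,\hat Q$ are $O(\varrho)$. So are $\|(\hat A_*-A)X_0\|_T$ and $\|(\hat C_*-C)X_0\|_T$.

*Proof.* Let $\hat\phi=[\hat X_0',U_0']'$. Uniformly in $\alpha$, we have $\|\alpha\|\le O(1)\|\alpha\phi\|_T$ and $\|\alpha\hat\phi\|_T=(1+o(1))\|\alpha\phi\|_T$. Each listed $g$ has $\langle g,\eta_0\rangle=O(\varrho)$. Hence $\|g\Pi_{\hat\phi}\|_T=O(\varrho)$.

The normal equations read

$$[\hat A_*-A,\ \hat B-B]\hat\phi=(KE_0+\eta_1-A\eta_0)\Pi_{\hat\phi},\qquad(\hat C_*-C)\hat X_0=(E_0-C\eta_0)\Pi_{\hat X_0}.$$

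Both right sides are $O(\varrho)$. This bounds the errors of $\hat A_*,\hat B,\hat C_*$. Since $\|(\hat B-B)U_0\|_T=O(\varrho)$, it also gives the two weighted bounds.

Next, $\hat E=(E_0-C\eta_0)\Pi^\perp_{\hat X_0}=E_0-C\eta_0+O(\varrho)$, so $\hat Q=Q+O(\varrho)$. Finally,

$$(\hat K-K)\hat Q=\langle BU_0+\eta_1-\bar A\eta_0,\hat E\rangle=O(\varrho).\qquad∎$$

**Result V.** The errors of $\hat A_*,\hat B,\hat C_*,\hat K,\hat Q$ are $O_p(T^{-1/2})$. So are $(\hat A_*-A)G^{1/2}$ and $(\hat C_*-C)G^{1/2}$.

*Proof.* By Young's inequality, the data matrix of $x_{t-p}$ is $O_p(T^n)$. A4 then gives $\|b\|_T=O_p(1/T)$.

Write $Y^+\Pi_{\mathcal W}=\hat\beta Z+\hat\Psi U^+$. By (3.1),

$$D+(\hat\Psi-\Psi)U^+=\mathcal TE^+\Pi_{\mathcal W}+O_p(1/T).$$

Multiply by $\Pi^\perp_{\mathcal Z}$, noting that $D\Pi^\perp_{\mathcal Z}=-\mathcal Ob\Pi^\perp_{\mathcal Z}$. Result IV(a,b) gives $\hat\Psi-\Psi=O_p(T^{-1/2})$. A second use of Result IV(a) gives $D=\mathcal TE^+\Pi_{\mathcal V}+O_p(T^{-1/2})$.

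Also $Y^+\Pi^\perp_{\mathcal W}=\mathcal TE^++o_p(1)$, so $\Omega=\mathcal T(I\otimes Q)\mathcal T'+o_p(1)$. With Result IV(c), Lemma 3 applies and yields

$$\eta=L\mathcal TE^+\Pi_{\mathcal V}+O_p(T^{-1/2}),\qquad\|\eta\|_T^2=O_p(p/T)=o_p(T^{-1/2}). \tag{6.5}$$

We check Lemma 4 with $\varrho=T^{-1/2}$. If $\psi$ is in the row space of $\phi$, both padded rows $[\psi,0]$ and $[0,\psi]$ lie in $\mathcal V$. So (6.5) gives

$$\langle\eta_i,\psi\rangle=L\mathcal T\langle E_i^+,\psi\rangle+O_p(T^{-1/2})\|\psi\|_T,\qquad i=0,1.$$

Result III(b) with $h=\phi$ now bounds $\eta_0\Pi_\phi$, $\eta_1\Pi_\phi$ and $E_0\Pi_\phi$.

The rows of $[0,E_0]$ also lie in $\mathcal V$. Hence $\langle\eta_1,E_0\rangle=L\mathcal T\langle E_1^+,E_0\rangle+O_p(T^{-1/2})=O_p(T^{-1/2})$.

The rows of $\eta$ lie in $\mathcal V$, and $[E_0,0]$ differs from the first block of $E^+$ in one column. So $\langle\eta_0,E_0\rangle=O_p(p/T)$ by Result IV(a). The remaining hypotheses follow from A2, A3 and Result IV(c).

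Finally, Lemma 1 and Results III(a) and IV(c) give $\|\alpha G^{1/2}\|\le O_p(1)\|\alpha X_0\|_T$ for all $\alpha$. This converts the weighted bounds of Lemma 4 into those stated. ∎

### 6.4 Uniform Consistency of the Stable Estimator

**Result VI. Main result.** Assume A1–A4. The estimator of Section 5 satisfies (5.1). The following hold in the true basis, uniformly in the sense of Remark 1(i).

(a) *Parameter error:*
$$\|\hat A-A\|+\|\hat B-B\|+\|\hat C-C\|+\|\hat K-K\|+\|\hat Q-Q\|=O_p(T^{-1/2}).$$

(b) *Weighted error:*
$$\|(\hat A-A)G^{1/2}\|+\|(\hat C-C)G^{1/2}\|=O_p(T^{-1/2}).$$

(c) *Cost of stability:*
$$\|\hat A-\hat A_*\|+\|\hat C-\hat C_*\|=O_p(1/T).$$

(d) *Prediction.* Take any record $t=0,\dots,\bar T$ of the same system that obeys A2. Suppose its input satisfies $\mathrm E|\sum_tc_t'u_t|^2\le c\sum_t\|c_t\|^2$ for all deterministic vectors $c_t$. Run the fitted predictor $\tilde x_{t+1}=\hat A\tilde x_t+\hat Bu_t+\hat K(y_t-\hat C\tilde x_t)$ from $\tilde x_0=0$. Then

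$$\sum_{t=0}^{\bar T}\|\hat C\tilde x_t-Cx_t\|^2=O_p(1).$$

*Proof.* The matrices $\bar A$ arising from $\Theta$ have a compact neighbourhood on which the spectral radius is below $\bar\rho$. By Result V, $\hat A_*-\hat K\hat C_*$ lies in it with probability tending to one. Step (II) is then inactive, $F=\hat A_*$, and $\|\bar F^j\|\le c\bar\rho^j$.

By Result V again, the hypotheses of Result II hold with $\kappa=O_p(1)$. Therefore

$$\max_{k<2T}\|\Phi A^k\|=O_p(1/T),\qquad\|\Phi G^{1/2}\|=O_p(T^{-1/2}).$$

Since $\hat A=\hat A_*-\hat K\Phi$ and $\hat C=\hat C_*-\Phi$, parts (a)–(c) follow.

For (d), the input condition gives $\mathrm E\|G^{-1/2}(x_t-A^tx_0)\|^2\le c$. Also $\sum_t\|G^{-1/2}A^tx_0\|^2\le n\|x_0\|^2$. Thus $\sum_t\|G^{-1/2}x_t\|^2=O_p(T)$. The difference $\delta_t=\tilde x_t-x_t$ obeys

$$\delta_{t+1}=\bar F\delta_t+[\hat A-A-\hat K(\hat C-C)]x_t+(\hat B-B)u_t+(\hat K-K)\epsilon_t.$$

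By (a) and (b), the forcing terms have total squared norm $O_p(1)$. Young's inequality gives $\sum_t\|\delta_t\|^2=O_p(1)$. Now use $\hat C\tilde x_t-Cx_t=\hat C\delta_t+(\hat C-C)x_t$. ∎

**Remarks 3.**

(i) By (c), any limit law of the $\sqrt T$-scaled LS error is shared by the stable estimator. This includes sequences of systems that approach the unit circle.

(ii) The input condition in (d) holds for zero-mean stationary inputs with bounded spectral density. It concerns only the record being predicted.

(iii) The order need not be known. By Lemma 3, the number of $\hat\lambda_i$ exceeding $T^{-1/4}$ equals $n$ with probability tending to one, uniformly.

### 6.5 Strong Consistency

We now turn to the stationary setting of [1], with a wider class of inputs. Here classical tools suffice.

**Assumption A5.** The system is fixed, satisfies A1 with $\rho(A)<1$, and is in steady state. The input is a stable, invertible VARMA process, independent of the noise, with innovations $v_t$. The sequence $(\epsilon_t,v_t)$ is a stationary ergodic martingale difference, with constant positive definite conditional covariance and finite fourth moments. The lag $f\ge n$ is fixed, $\bar\rho^{\,p}=O(T^{-1/2})$, and $p\le(\log T)^a$ for some $a$.

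The lower bound on $p$ controls truncation bias, as in [8], on which the theorem of [1] rests.

**Theorem 1.** [19, Theorem 5.3.2] Let $\psi_t$ be a stable, invertible VARMA process whose innovations are as in A5. For every $a<\infty$, w.p.1,

$$\max_{0\le j\le(\log T)^a}\Big\|\frac1T\sum_{t=1}^{T-j}\psi_{t+j}\psi_t'-\mathrm E\psi_j\psi_0'\Big\|=O(\gamma_T).$$

**Result VII.** Under A5 the following hold w.p.1.

(a) For all large $T$, $\hat A=\hat A_*$ and $\hat C=\hat C_*$. All five errors in Result VI(a) are $O(\gamma_T)$. In the CVA basis, $\|\hat A-\Gamma A\Gamma^{-1}\|=O(\gamma_T)$.

(b) If the input is VAR(1) and shares no pole with $A$, then also $\|\hat A_{S^5}-\Gamma A\Gamma^{-1}\|=O(\gamma_T)$ in the CVA basis.

*Proof.* (a) Theorem 1 applies to $(y_t,u_t)$. It covers our shifted windows, since the $O(p)$ omitted initial terms contribute $O(p/T)$ by the ergodic theorem. It extends to $x_t$ and $\epsilon_t$ through (3.1), because the entries of $\mathcal K$ are absolutely summable and $\|b\|_T=O(T^{-1/2})$.

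Let $W$ stack $Z$ and $U^+$, and let $\Sigma_W$ be the covariance of one of its columns. The spectral density of $(y_t,u_t)$ is continuous and positive definite, so $\|\Sigma_W\|_2+\|\Sigma_W^{-1}\|_2\le c$.

The entries of $\Sigma_W$ decay geometrically in the difference $i-j$ of their time indices. The same holds for $\Sigma_W^{-1}$, uniformly in $p$ (compare [20]). Indeed, multiplying the entries by $e^{\tau(i-j)}$ is a similarity that changes $\Sigma_W$ by $O(|\tau|)$ in spectral norm. The inverse therefore stays bounded for small $\tau$ of either sign.

By Theorem 1,

$$\langle\mathcal TE^+,W\rangle\langle W,W\rangle^{-1}=\langle\mathcal TE^+,W\rangle\Sigma_W^{-1}+O(p^{3/2}\gamma_T^2).$$

All entries of this matrix are thus uniformly $O(\gamma_T)$. Let $\Delta$ be its block belonging to $Z$. Then $D=\Delta Z+O(T^{-1/2})$ and $\|D\|_T^2=O(p\gamma_T^2)=o(\gamma_T)$.

Likewise $\|E^+\Pi_{\mathcal W}\|_T\to0$, so $\Omega\to\mathcal T(I\otimes Q)\mathcal T'$. The covariance of $(x_t,u^+_{t,f})$ is positive definite, by Step 5 of Result IV with expectations in place of averages. Lemma 3 gives $\eta=LD$ with $L$ bounded.

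Let $\psi$ stack $X$, $U$ and $E$. For $i,j\in\{0,1\}$, the entries of $\langle Z_i,\psi_j\rangle$ have absolute sum $O(1+p\gamma_T)=O(1)$. Hence

$$\langle\eta_i,\psi_j\rangle=O(\gamma_T). \tag{6.6}$$

Lemma 4 now applies with $\varrho=\gamma_T$. Since $A$ and $\bar A$ are stable and $r\to1$, steps (II) and (III) eventually change nothing.

The states in the CVA basis have Gram matrix $\hat\Lambda_n$ after projecting out $U^+$. That is, $\Gamma\langle(X+\eta)\Pi^\perp_{U^+},X+\eta\rangle\Gamma'=\hat\Lambda_n$. So $\Gamma$ and $\Gamma^{-1}$ are bounded, and the last claim follows.

(b) Let $A_u$ be the input's transition matrix, let $AM-MA_u+B=0$, and put $\xi_t=x_t-Mu_t$. By [1, Results I and II], $\xi_t$ has covariance $\Sigma_\xi>0$ and lag-one covariance $A\Sigma_\xi$.

Theorem 1 gives $\hat A_u=A_u+O(\gamma_T)$, so $\hat M=M+O(\gamma_T)$ in the true basis. By (6.6), the matrices $S_{00},S_{11},S_{10}$ of $\hat X-\hat MU$ are within $O(\gamma_T)$ of $\Sigma_\xi,\Sigma_\xi,A\Sigma_\xi$. Return to the CVA basis. The claim follows because $\Gamma^{\pm1}$ are bounded and the inverse square root is Lipschitz on compact sets of positive definite matrices. ∎

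## 7 Analytical Comparisons

In this section $u_t$ and $\epsilon_t$ are independent scalar iid $N(0,1)$ sequences, and $x_0=0$.

### 7.1 Optimality of the Rate

Take $n=1$, $A=K=a$ and $B=C=1$, so that $y_{t+1}=ay_t+u_t+\epsilon_{t+1}$. The Kullback–Leibler divergence between the laws for $a=1/2$ and $a=1/2+T^{-1/2}$ is $\frac1{2T}\sum_{t<\bar T}\mathrm Ey_t^2=O(1)$. No test can therefore separate them with vanishing error probabilities. By Le Cam's two-point argument, no estimator has error $o_p(T^{-1/2})$ under both. The rate in Result VI(a) cannot be improved.

### 7.2 S⁵ near a Double Pole

Take $a=1-1/T$ and

$$A=\begin{bmatrix}a&1\\0&a\end{bmatrix},\qquad B=K=\begin{bmatrix}2a\\a^2\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$

Each of these systems is stable and minimal, and $\bar A$ is nilpotent. The input is VAR(1) with $A_u=0$, so it shares no pole with the system. The family $a\in[1/2,1]$ satisfies A1. With lags as in A4, Result VI(b) gives a weighted error of $O_p(T^{-1/2})$ for our estimator.

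**Result VIII.** For these systems the weighted error of S⁵ grows at least like $\sqrt T$. That is, in the true basis,

$$\frac{\sqrt T}{\|(\hat A_{S^5}-A)G^{1/2}\|}=O_p(1).$$

*Proof.* Let $\Xi=\hat X-\hat MU$. By (3.2),

$$\hat A_{S^5}S_{11}\hat A_{S^5}'=S_{10}S_{00}^{-1}S_{10}'\le S_{11}.$$

This inequality survives a change of basis. Hence $\|C\hat A_{S^5}\Xi_1\|_T\le\|C\Xi_1\|_T$ in the true basis.

Result V and $\hat A_u=o_p(1)$ give $\hat M=O_p(1)$, so $\Xi=X+O_p(1)$. Put $w_t=Cx_t$. Let $w$ and $w^+$ be the data matrices of $w_t$ and $w_{t+1}$ over $t=p+1,\dots,p+T$. Then

$$\|C(\hat A_{S^5}-A)\Xi_1\|_T\ge\|CA\Xi_1\|_T-\|C\Xi_1\|_T=\frac{w_{p+T+1}^2-w_{p+1}^2}{T(\|w^+\|_T+\|w\|_T)}+O_p(1).$$

Since $CA^kK=(k+2)a^{k+1}$, the variable $w_t$ is centred Gaussian with variance of exact order $t^3$ for $1\le t\le2T$. With probability as close to one as we wish, the numerator therefore exceeds a small multiple of $T^3$. The denominator is $O_p(T^{5/2})$. Finally, $\|G^{-1/2}\Xi_1\|_T=O_p(1)$, as in the proof of Result VI(d). ∎

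## 8 Conclusions

We have given a closed-form subspace estimator that is always stable and minimum phase. It attains the optimal rate $T^{-1/2}$ uniformly up to and on the unit circle, for arbitrary open-loop inputs that are persistently exciting and of bounded power. Stabilization changes the LS estimate by $O_p(1/T)$. In the stationary setting we removed the lag factor from the almost sure rate of [1], and extended that result from VAR(1) to VARMA inputs with no condition on common poles.

The uniform bounds hold in probability, for a fixed state dimension and a strictly minimum phase noise model. Closed-loop data and the dependence of the constants on $n$ are not treated here.
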